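# Segmentation with Swaps: Extra Segments Instead of Extra Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

In SEGMENTATION WITH SWAPS a sequence may be reordered by at most $C$ adjacent swaps before it is cut into $k$ segments. Gionis and Terzi showed that its error cannot be approximated within any factor unless P = NP. We ask what extra segments are worth when no extra swap is allowed.

We first find the worst-case exchange rate. Let $k\ge2$ and $\ell=\log_2(C/(km^2))\ge12$. With $mk$ segments, $\Theta(C\min\{1,\ell/m\})$ swaps are necessary and sufficient to match the error of $k$ segments and $C$ swaps. As $C/k$ grows, a constant factor more segments may save only a vanishing fraction of the swaps.

We then show that a constant factor nevertheless removes the inapproximability. Let the error be the sum of Euclidean distances or of their squares, in any dimension. For every fixed $\varepsilon>0$ we give a polynomial-time algorithm, in the unit-cost real model, that uses at most $C$ swaps and $O_\varepsilon(k)$ segments. Its error is at most $1+\varepsilon$ times the optimum for $k$ segments and $C$ swaps.

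## 1 Introduction

A $k$-segmentation summarizes a sequence by cutting it into $k$ intervals and replacing each interval by one representative. The summary can be poor when points arrive out of order, as happens when sensors report over a network with delays. Gionis and Terzi [6] therefore allowed up to $C$ swaps of adjacent points before the sequence is segmented. They proved that, even in one dimension, it is NP-hard to decide whether error zero is attainable. This excludes every approximation ratio, so an algorithm with a guarantee must exceed either $k$ or $C$.

The two parameters play different roles. The budget $C$ limits how much we alter the data, and it may reflect a known bound on the delays. The number $k$ only limits the size of the summary. It is thus natural to keep $C$ and to ask *what extra segments can do in place of extra swaps*. We give two answers.

- **The exchange rate (Theorem 4.1).** One might expect $m$ times as many segments to divide the number of swaps by $m$. For $k\ge2$ and $\ell=\log_2(C/(km^2))\ge12$, the worst-case number is instead $\Theta(C\min\{1,\ell/m\})$, and it is at least $(1-O(m/\ell))C$. For large $C/k$, halving the swaps costs a factor $\Theta(\log(C/k))$ in segments.
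- **Approximation within the budget (Theorem 5.1, Corollary 5.1).** For sums of Euclidean distances or of their squares, and fixed $\varepsilon\in(0,1]$, we come within $1+\varepsilon$ of the optimal error in polynomial time. We use at most $C$ swaps and $O(k\varepsilon^{-4}\log(2/\varepsilon))$ segments.

The first result shows the difficulty of the second. An analysis that loses a constant factor in swaps, even 1.01, cannot in general buy it back with $O(k)$ segments. We need a way to count swaps that loses nothing.

Our main tool provides one. Charge each displaced point the distance it travels. This is not the number of swaps, since two points that pass each other may be charged twice or not at all. We prove that a constant factor in segments cancels the discrepancy completely, in both directions.

Section 2 reviews related work and Section 3 defines the problem. Section 4 compares the two ways of counting and derives the exchange rate. Section 5 gives the algorithm, and Section 6 concludes.

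## 2 Related work

Without swaps, segmentation is solved by Bellman's dynamic program [1], and faster approximation schemes are known [15]. Gionis and Terzi [6] introduced rearrangements, proved hardness by reduction from GROUPING BY SWAPPING [5], and gave heuristics. Our travel cost is modelled on the prices in their rearrangement step. We know of no published error guarantee for general $k$ and $C$ that keeps the budget and uses $O(k)$ segments.

With unlimited swaps the problem becomes $k$-median or $k$-means. There, trading extra centers for near-optimal cost goes back to Lin and Vitter [11]; see also [12, 16]. In the zero-error case with one segment per distinct value, minimizing swaps is a special case of one-sided crossing minimization. That problem has a 3-approximation based on medians [4] and a 1.4664-approximation [14]. The corresponding problem for moves is essentially convex recoloring of strings, which has a 2-approximation [13]. These algorithms may exceed the optimal number of operations. The inequality of Diaconis and Graham [3] between inversions and total displacement also loses a constant factor.

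Section 5 builds on standard facility-location methods. These are the dual ascent and Lagrangian interpolation of Jain and Vazirani [9], the version with penalties of Charikar et al. [2], and greedy augmentation [7]. Our modification opens a small grid of copies of each facility, which removes the approximation factor from the travel cost. Lemma 4.1 uses the familiar maximal dyadic interval argument from harmonic analysis.

## 3 Problem formulation

Let $T=(t_1,\dots,t_n)$ with $t_i\in\mathbb R^d$, and let $[n]=\{1,\dots,n\}$. Fix $p\in\{1,2\}$ and put $e(x,y)=\|x-y\|_2^p$. For $0<\varepsilon\le1$,

$$e(x,z)\le(1+\varepsilon)e(x,y)+(2/\varepsilon)e(y,z).\tag{3.1}$$

Running times count operations on real numbers, including square roots. Constants in $O(\cdot)$ are absolute, and $x_+=\max\{x,0\}$.

### 3.1 The SEGMENTATION WITH SWAPS problem

A *solution* with $r$ segments is an ordered partition of $[n]$ into $r$ *classes*, each with a representative. Its *error* is the sum over $i$ of $e(t_i,\mu)$, where $\mu$ represents the class of $i$. This is the $p$-th power of the error used in [6].

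A pair $i<j$ is *inverted* if the class of $j$ precedes the class of $i$. The least number of adjacent swaps that arranges the classes in their order equals the number of inverted pairs.

**Problem 1** (SEGMENTATION WITH SWAPS [6]). *Given $T$, $k$ and $C$, find a solution of minimum error with at most $k$ segments and at most $C$ swaps.*

We write $\mathrm{OPT}(k,C)$ for the minimum. We write $\mathrm{OPT}_Z(k,C)$ when the representatives must lie in a finite set $Z$, which we always assume contains the data points.

### 3.2 Plans

A *plan* has three parts:

- a *background* $\beta$, a piecewise-constant function from $[n]$ to representatives;
- a set of *depots* $(\mu,z)$, each with a representative $\mu$ and a position $z\in[n]$;
- a choice for each point $i$: it either *stays*, with error $e(t_i,\beta(i))$, or *travels* to a depot $(\mu,z)$, with error $e(t_i,\mu)$ and distance $|i-z|$.

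The *travel* of a plan is the sum of these distances. Its *size* is the number of background pieces plus the number of depots.

To *refine* a depot $(\mu,z)$ at scale $X$ by an integer factor $M$, add the copies $(\mu,z+j\lceil X/M\rceil)$ for $|j|\le M$. Here and below, positions outside $[n]$ are moved to the nearer end. Every point within distance $X$ of $z$ is then at distance less than $X/M$ from a copy.

## 4 Swaps versus segments

### 4.1 A counting lemma

A *family* is a collection of intervals with integer endpoints and positive lengths $|c|$. Each member has a designated endpoint, and the designated endpoints are distinct. Hence

$$\text{at most }3h\text{ members of length at most }h\text{ contain a given integer.}\tag{4.1}$$

Two intervals are *linked* if each contains an endpoint of the other. Write $\mathrm{len}(\mathcal C)$ for the total length of a family, $\mathrm{lk}(\mathcal C)$ for its number of linked pairs, and $\mathrm{lk}(\mathcal C,\mathcal C')$ for the number of linked pairs between two families. Charging each pair to its longer member gives $\mathrm{lk}(\mathcal C)\le6\,\mathrm{len}(\mathcal C)$.

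Suppose a family is partitioned into *fans*, where all members of a fan contain a common integer, its *center*. For $X=1,2,4,\dots$, *level* $X$ of a fan consists of its members with length in $(X/2,X]$. Given an integer $M$, call the $M$ levels of largest total length in each fan *heavy*, and the other levels *light*. Let $\mathcal H$ and $\mathcal L$ be the heavy and light intervals, and put $H=\mathrm{len}(\mathcal H)$.

The light intervals may have far greater total length than the heavy ones. Even so, they have few links.

**Lemma 4.1.**

*(a) For $h>0$, at most $4H/(Mh)$ light intervals are longer than $h$.*

*(b) $\mathrm{lk}(\mathcal L)=O(H/M)$.*

*(c) For every family $\mathcal C$ and every $\delta>0$, $\ \mathrm{lk}(\mathcal L,\mathcal C)\le2\delta\,\mathrm{len}(\mathcal C)+O(H/(\delta M))$.*

*Proof.* Let $u_a$ be the largest total length of a light level of fan $a$. Then $U=\sum_a u_a\le H/M$. A light level $X$ of fan $a$ has at most $2u_a/X$ members. So the fan has at most $4u_a/h$ light members longer than $h$, which gives (a).

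Order $\mathcal L$ by nondecreasing length. Let the *depth* $\mathrm{dp}(c)$ be the maximum, over integers $z\in c$, of the number of light intervals up to and including $c$ that contain $z$. We claim that

$$\sum_{c\in\mathcal L}\mathrm{dp}(c)=O(U).\tag{4.2}$$

For a dyadic window $Q=\{jX+1,\dots,(j+1)X\}$, let $u(Q)$ be the sum of $u_a$ over the fans centered in $Q$. Put $\rho(Q)=u(Q)/|Q|^2$. Fix $Q$, and let $u$ be the sum of $u(\cdot)$ over $Q$ and the two windows of the same length on each side of it.

Consider the light intervals $c$ of level $X$ with center in $Q$. Their designated endpoints lie among $3X$ integers, so there are at most $\min\{3X,2u/X\}$ of them. By (4.1), $\mathrm{dp}(c)\le3X$. Every earlier interval that meets $c$ has its center in the five windows. Splitting these intervals at length $\sqrt u$ gives $\mathrm{dp}(c)\le3\sqrt u+4\sqrt u$. The depths of the intervals considered therefore sum to at most

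$$14X^2\varphi(u/X^2),\qquad\text{where }\varphi(x)=\min\{1,x^{3/2}\}.$$

Since $\varphi(x_1+\dots+x_5)\le5^{3/2}\sum_i\varphi(x_i)$, it remains to bound $\sum_Q|Q|^2\varphi(\rho(Q))$ over all dyadic windows.

Fix $t>0$. The maximal windows with $\rho(Q)\ge t$ are disjoint, so their squared lengths sum to at most $U/t$. The squared lengths of all dyadic subwindows of $Q$ sum to at most $2|Q|^2$. Hence $\sum_{\rho(Q)\ge t}|Q|^2\le2U/t$, and

$$\sum_Q|Q|^2\varphi(\rho(Q))\le\int_0^1\frac32\sqrt t\cdot\frac{2U}t\,dt=6U.$$

This proves (4.2).

An interval $c$ is linked to at most $2\,\mathrm{dp}(c)$ earlier light intervals, which gives (b).

For (c), consider linked pairs $c\in\mathcal L$, $c'\in\mathcal C$. By (4.1), each $c$ is in at most $6\,\mathrm{dp}(c)/\delta$ pairs with $|c'|\le\mathrm{dp}(c)/\delta$. Next, at most $h$ light intervals of depth at most $h$ contain a given integer, because the last of them has depth at least their number. So each $c'$ is in at most $2\delta|c'|$ pairs with $\mathrm{dp}(c)<\delta|c'|$. Now apply (4.2). □

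### 4.2 From plans to solutions

**Lemma 4.2.** *A plan of size $K$ and travel $\Phi$ can be turned in polynomial time into a solution with $O(K)$ segments and at most $\Phi$ swaps. Every point keeps its representative.*

*Proof.* Any plan can be realized by sorting. Give point $i$ the key $\kappa_i=i$ if it stays, and the position of its depot otherwise. Sort by key. Among equal keys put a staying point first, and keep the points of each depot together. Each depot creates one segment and splits at most one other, so the number of segments is at most twice the size.

An inverted pair $i<j$ has $\kappa_i\ge\kappa_j$. The number of such pairs with $j\le\kappa_i$ or $\kappa_j\le i$ is at most the travel. In every other inverted pair $i<\kappa_j\le\kappa_i<j$, so the intervals $[i,\kappa_i]$ and $[\kappa_j,j]$ are linked. Thus the number of swaps is at most the travel plus the number of linked pairs of travel intervals.

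We modify the plan before sorting. Its travel intervals of positive length form a family, with the travelling point as designated endpoint and one fan per depot. Refine each depot by the factor $M$ at the scale of each heavy level, and send the heavy travellers to their nearest copies. The size is now $O(M^2K)$. The new intervals of positive length form a family $\mathcal C$ with $\mathrm{len}(\mathcal C)\le2H/M$. By Lemma 4.1 with $\delta=1$, the number of swaps is at most

$$\Phi-H+\mathrm{len}(\mathcal C)+\mathrm{lk}(\mathcal L)+\mathrm{lk}(\mathcal L,\mathcal C)+\mathrm{lk}(\mathcal C)\le\Phi-H+O(H/M).$$

This is at most $\Phi$ when $M$ is a large constant. □

### 4.3 From solutions to plans

The converse holds with some slack, which the algorithm will need.

**Lemma 4.3.** *For every solution with at most $k$ segments and at most $C$ swaps, there are an integer $0\le w\le n$ and a plan in which every point keeps its representative, such that:*

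- *there are at most $3k$ background pieces and $O(k)$ depots;*
- *at most $24k(w+1)$ points travel;*
- *the travel is at most $C-kw^2/12$.*

*Proof.* **The points that stay.** For $v\ge1$, call $3v$ consecutive elements $x_1<\dots<x_{3v}$ of a class *$v$-wide* if at least $v$ points of other classes lie between $x_v$ and $x_{2v+1}$. Let $w$ be the largest positive integer for which $k$ disjoint $w$-wide sets exist, or $w=0$ if there is none. Put $v=w+1$.

Remove $k$ disjoint $w$-wide sets (none if $w=0$). Then remove a maximal collection of $v$-wide sets disjoint from these and from each other. It has fewer than $k$ members. What remains consists of at most $3k$ *stretches*, that is, maximal runs of consecutive elements of a class. No stretch contains a $v$-wide set.

From each stretch remove the first $v$ and the last $2v$ elements, or the whole stretch if it has at most $3v$. Call each removed set, including the wide ones, a *group*. There are at most $8k$ groups, each consisting of at most $3v$ consecutive elements of a class. Call the other points *residents*.

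A resident $i$ is the $v$-th of some $3v$ consecutive elements of its stretch. These are not $v$-wide, so the window $W_i=\{i,\dots,i+2v-1\}$ contains at least $v+1$ elements of the class of $i$. Suppose $j$ lies strictly between $i$ and the next resident of the same stretch. Then $W_j$ contains all these elements except $i$. It has room for at most $v$ elements of the class of $j$, so $j$ is not a resident.

The residents of each stretch are therefore consecutive among all residents. A background with at most $3k$ pieces lets them all stay. If $w=0$, give each of the other at most $24k$ points a depot at its own position, and we are done. Assume now that $w\ge1$, so that groups have at most $6w$ elements.

**The points that travel.** In a group $x_1<\dots<x_s$, form the nested *chords* $[x_j,x_{s+1-j}]$ for $j\le s/2$. They make a fan with center $x_{\lceil s/2\rceil}$. Put a depot there with the representative of the class, and refine it by the factor $M$ at the scale of each heavy level. Send each point of the group to its nearest copy. Then

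$$\text{travel}\le\mathrm{len}(\mathcal L)+4H/M.\tag{4.3}$$

Let $\mathrm{fr}(c)$ count the points of other classes inside a chord $c$, and put $F=\sum_{c\in\mathcal H}\mathrm{fr}(c)$. We have $|c|-\mathrm{fr}(c)\le\min\{|c|,6w\}$. There are at most $24kw$ chords, so $H\le F+144kw^2$.

The $k$ chosen $w$-wide sets supply $kw$ chords with $\mathrm{fr}(c)\ge w$. By Lemma 4.1(a), at most $4H/(Mw)$ of them are light. Hence $F\ge kw^2-4H/M$. For $M\ge1152$ these two inequalities give

$$H\le290F,\qquad kw^2\le3F.\tag{4.4}$$

Let $0<\delta\le1$. Each fan has at most $3\delta w$ chords of length at most $\delta w$. Using Lemma 4.1(a) for the longer chords,

$$\sum_{c\in\mathcal L}\bigl(|c|-\mathrm{fr}(c)\bigr)\le24\delta^2kw^2+\frac{24H}{\delta M}.\tag{4.5}$$

**Counting inversions.** Give light chords weight $\omega_c=1$ and heavy chords weight $\omega_c=1/2$. We claim that

$$\sum_c\omega_c\,\mathrm{fr}(c)\le C+\mathrm{lk}(\mathcal L)+\tfrac12\mathrm{lk}(\mathcal L,\mathcal H).\tag{4.6}$$

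Partition $[n]$ into the endpoint pairs of chords and the remaining single points. Consider two parts from different classes. A point inside a chord of another class is inverted with exactly one endpoint of that chord. There are three ways for the two parts to contribute to the left side.

- A single point inside a chord contributes at most 1 and gives one inversion.
- Two nested chords contribute at most 2 and give two inversions.
- Two crossing chords contribute $\omega_c+\omega_{c'}$ and give at least one inversion. They are linked. The excess $\omega_c+\omega_{c'}-1$ is $1$, $1/2$ or $0$ when two, one or none of them are light.

Different pairs of parts give different inversions, so (4.6) follows.

Combining (4.3)–(4.6) with Lemma 4.1(b) and (c),

$$\text{travel}\le C-F/2+O\bigl(\delta+1/(\delta M)\bigr)F.$$

Choose a small constant $\delta$ and then a large constant $M$. The travel is then at most $C-F/4\le C-kw^2/12$, and there are $O(k)$ depots. □

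### 4.4 The exchange rate

For positive integers $k,C,m$, let $\mathrm{Sw}(k,C,m)$ be the least $C'$ such that every sequence satisfies $\mathrm{OPT}(mk,C')\le\mathrm{OPT}(k,C)$.

**Theorem 4.1.** *Let $k\ge2$ and $\ell=\log_2(C/(km^2))\ge12$. Then*

$$\mathrm{Sw}(k,C,m)=\Theta\bigl(C\min\{1,\ell/m\}\bigr)\qquad\text{and}\qquad\mathrm{Sw}(k,C,m)\ge\bigl(1-O(m/\ell)\bigr)C.$$

*Both lower bounds hold for 0/1 sequences with $\mathrm{OPT}(k,C)=0$. Moreover, for all $k$ and $C$, error at most $\mathrm{OPT}(k,C)$ is attainable with no swaps and $O(k+\sqrt{kC})$ segments.*

*Proof.* **Upper bounds.** Lemma 4.3 turns an optimal solution into a plan of size $O(k)$ and travel at most $C$. Fix an integer $q\ge1$. Each depot has at most $3q$ travellers within distance $q$, and at most $kq$ points travel farther than $C/(kq)$. Give each of these points a depot at its own position, with its current representative.

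If $q\ge\sqrt{C/k}$, no travel remains, and Lemma 4.2 gives the last assertion.

In general the remaining distances lie in $(q,C/(kq)]$. They meet at most $\Lambda$ levels, where $1\le\Lambda=O(\log(2+C/(kq^2)))$. If $q\ge\Lambda$, refine each original depot at each of these scales by the factor $\lfloor q/\Lambda\rfloor$. This adds $O(kq)$ depots and reduces the travel to at most $4C\Lambda/q$. By Lemma 4.2 that many swaps suffice with $b_0kq$ segments, for an absolute constant $b_0$.

Take $q=\lfloor m/b_0\rfloor$. If $q\ge1$, then $\Lambda=O(\ell)$, so $q\ge\Lambda$ gives $O(C\ell/m)$ swaps. If $q=0$ or $q<\Lambda$, then $m=O(\ell)$, and the bound $\mathrm{Sw}(k,C,m)\le C$, which always holds, suffices.

**Lower bounds.** In a 0/1 sequence, let the *coordinate* of a one be the number of zeros before it. A swap changes at most one coordinate, and by one. If a sequence has error zero with $mk$ segments, its coordinates form a set $Y$ of at most $mk$ values. Reaching it takes at least as many swaps as the sum of the distances from the initial coordinates to $Y$.

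Put $g=\lfloor k/2\rfloor\ge k/3$ and $J=\lfloor\ell/4\rfloor\ge3$. For positive integers $P$ and $b$, let $u=b2^{J-1}$ and $B=P2^{J+2}$. Take $gB$ zeros, and place $u2^{-j}$ ones at each coordinate

$$aB+(P+i)2^j,\qquad0\le a<g,\quad0\le j<J,\quad0\le i<P.$$

Moving every one to its base $aB$ leaves $2g\le k$ constant runs. This takes at most $2gJP^2u$ swaps, and exactly $gJu$ when $P=1$.

For the first bound, let $P=\lceil6m/J\rceil\le2m$ and $b=\lfloor C/(gJP^22^J)\rfloor$. We have $b\ge1$, since $gJP^22^J\le km^24^J\le C$. Hence $C/2\le2gJP^2u\le C$, and $\mathrm{OPT}(k,C)=0$.

Surround each listed coordinate by an open interval of radius $2^{j-2}$. These $gJP\ge2mk$ intervals are disjoint, so at least half of them miss $Y$. Each such interval forces $u/4$ swaps. The total is at least

$$gJPu/8\ge C/(32P)=\Omega(C\min\{1,\ell/m\}).$$

For the second bound, let $P=1$ and $b=\lfloor C/(gJ2^{J-1})\rfloor$. Then $(1-2^{-\ell/2})C\le gJu\le C$. Compare moving each one to $Y$ with moving it to its base. A value $aB+y\in Y$ helps a one at $aB+2^j$ only if $0<y<2^{j+1}$, and it saves that one at most $y$ swaps. So a value of $Y$ helps for only one $a$, and it saves at most

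$$\sum_{j:\,2^j>y/2}y\,u2^{-j}\le4u.$$

At least $gJu-4mku\ge(1-12m/J)\,gJu$ swaps remain. □

## 5 Algorithms

By Lemma 4.2 it is enough to find a small plan of low error with travel at most $C$. We may assume $k\le n$ and $C\le n^2$. Fix a candidate set $Z$ and $0<\varepsilon\le1$.

For now, suppose we know a positive number $E\ge\mathrm{OPT}_Z(k,C)$, and the integer $w$ that Lemma 4.3 gives for an optimal solution. The algorithm first fixes the background, then chooses the depots, and finally assigns the points.

### 5.1 Choosing the background

Put $v=w+1$ and $\tau=\varepsilon E/(kv)$. By dynamic programming, compute the background $\beta:[n]\to Z$ with at most $3k$ pieces that minimizes $\sum_i\min\{e_i,\tau\}$, where $e_i=e(t_i,\beta(i))$.

**Lemma 5.1.** *Some plan with background $\beta$ has $O(k/\varepsilon^4)$ depots, travel at most $C$, and error at most $E_1=(1+225\varepsilon)E$.*

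*Proof.* Start from the plan of Lemma 4.3. Let $\beta^*$ be its background, $R$ its set of staying points, and $e_i^*$ its errors. By the choice of $\beta$,

$$\sum_i\min\{e_i,\tau\}\le\sum_{i\in R}\min\{e_i^*,\tau\}+24\varepsilon E\le25E.\tag{5.1}$$

Call $i$ a *misfit* if $e_i>\tau$. There are at most $25E/\tau=25kv/\varepsilon$ misfits. Call $i$ a *witness* if $i\in R$ and $e_i,e_i^*\le\varepsilon^2\tau$. At most $24kv+26E/(\varepsilon^2\tau)\le50kv/\varepsilon^3$ points are not witnesses.

Let $h=\lceil\varepsilon v/1200\rceil$. The common refinement of $\beta$ and $\beta^*$ has at most $6k$ pieces. Cut each piece into blocks of length $h$ and at most one shorter block. Only $O(k/\varepsilon^4)$ blocks have no witness. In each such block add a depot with the value of $\beta^*$ there, and send to it the block's misfits that lie in $R$. All other points of $R$ stay, now under $\beta$. Points outside $R$ travel as before.

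The added travel is at most $25kv(h-1)/\varepsilon$. This is zero if $w=0$, and at most $kv^2/48\le kw^2/12$ otherwise. So the total travel is at most $C$.

In a block with a witness, (3.1) gives $e(\beta(i),\beta^*(i))\le4\varepsilon^2\tau$. Hence $e_i\le(1+\varepsilon)e_i^*+8\varepsilon\tau$ for its points $i\in R$. In all cases, the new error of $i\in R$ is therefore at most

$$\min\{e_i,\tau\}+(e_i^*-\tau)_++\varepsilon e_i^*+8\varepsilon\tau\cdot\mathbf 1[i\text{ is a misfit}].$$

By (5.1), these terms sum to at most $\sum_{i\in R}e_i^*+(24+1+200)\varepsilon E$. □

### 5.2 Choosing the depots

The background $\beta$ is now fixed. For $\theta>0$ and $D\subseteq Z\times[n]$, let

$$\mathrm{cost}_\theta(D)=\sum_i\min\Bigl\{\theta e_i,\ \min_{(\mu,z)\in D}\bigl(|i-z|+\theta e(t_i,\mu)\bigr)\Bigr\}.$$

This is the least value of travel plus $\theta$ times error over plans with depots $D$. Let $D^*$ be the depots of Lemma 5.1, and let the integer $K=O(k/\varepsilon^4)$ be the bound on their number. Then $\mathrm{cost}_\theta(D^*)\le C+\theta E_1$ for every $\theta$.

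In the next lemma it is essential that $C$ has coefficient one.

**Lemma 5.2.** *For any $\theta,\nu>0$ we can compute in polynomial time a set $D$ with*

$$\mathrm{cost}_\theta(D)+\nu|D|/25\le C+20\theta E_1+\nu K.$$

*Proof.* For a depot $f=(\mu_f,z_f)$ put $\Delta(i,f)=|i-z_f|+20\theta e(t_i,\mu_f)$. We run the dual ascent of [2, 9]. Variables $\alpha_i$ grow from zero at unit rate. A depot $f$ becomes *tight*, at time $\sigma_f>0$, when $\sum_i(\alpha_i-\Delta(i,f))_+$ reaches $\nu$. A variable $\alpha_i$ stops when it reaches $20\theta e_i$, or when $\alpha_i\ge\Delta(i,f)$ for some tight $f$.

At the end $\alpha_i\le20\theta e_i$ for all $i$, and $\sum_i(\alpha_i-\Delta(i,f))_+\le\nu$ for all $f$. Hence

$$\sum_i\alpha_i\le\mathrm{cost}_{20\theta}(D^*)+\nu|D^*|\le C+20\theta E_1+\nu K.$$

Say that $i$ *contributes* to a tight depot $f$ if $\alpha_i>\Delta(i,f)$. In that case $\alpha_i\le\sigma_f$. Scan the tight depots in order of $\sigma_f$, and select each one that shares no contributor with a depot already selected. For every selected $g$, put in $D$ the 25 copies $(\mu_g,z_g+j\lceil\sigma_g/4\rceil)$, $|j|\le12$.

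Send the contributors of each selected depot to that depot. Together they cost at most the sum of their $\alpha_i$, minus $\nu$. It remains to serve every other point $i$ at cost at most $\alpha_i$. If $\alpha_i=20\theta e_i$, it can stay. Otherwise some tight $f$ has $\Delta(i,f)\le\alpha_i$ and $\sigma_f\le\alpha_i$. If $f$ is selected, send $i$ there.

If not, $f$ shares a contributor $i'$ with a selected $g$ such that $\sigma:=\sigma_g\le\sigma_f$. Both $\Delta(i',f)$ and $\Delta(i',g)$ are at most $\sigma$. Using (3.1) twice with $\varepsilon=1$,

$$|z_f-z_g|\le2\sigma,\qquad\theta e(t_i,\mu_g)\le2\theta e(t_i,\mu_f)+2\sigma/5.$$

Send $i$ to the nearest copy of $g$. There are two cases.

- If $|i-z_g|\le12\lceil\sigma/4\rceil$, it travels less than $\sigma/4$. Its cost is at most $\sigma/4+\alpha_i/10+2\sigma/5\le\alpha_i$.
- Otherwise it travels at most $|i-z_g|-3\sigma\le|i-z_f|-\sigma$. Its cost is at most $\Delta(i,f)\le\alpha_i$. □

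**Lemma 5.3.** *Let $E_2=(1+\varepsilon)E_1$. For any $\theta\ge1/(2E_2)$ we can compute in polynomial time a set $D$ of $O(K\log(2/\varepsilon))$ depots with $\mathrm{cost}_\theta(D)\le C+\theta E_2$.*

*Proof.* A *greedy step* adds the depot that lowers the cost most. For any nonempty $D'$, it lowers $\mathrm{cost}_\theta(D)$ by at least

$$\bigl(\mathrm{cost}_\theta(D)-\mathrm{cost}_\theta(D')\bigr)/|D'|,\tag{5.2}$$

because the gain from adding all of $D'$ is at most the sum of the individual gains.

Put $A=C+20\theta E_1$, and let $D_\nu$ be the output of Lemma 5.2. For $\nu=A/K$ we have $|D_\nu|\le50K$. Halve $\nu$ as long as $\nu K>\theta E_1$ and $|D_{\nu/2}|\le50K$. This takes $O(\log(C+2))$ rounds. It ends with $|D_\nu|\le50K$ and $\mathrm{cost}_\theta(D_\nu)\le A+\nu K$.

If $\nu K\le\theta E_1$, this cost is at most $C+21\theta E_1$. Otherwise $D'=D_{\nu/2}$ has more than $50K$ depots, and Lemma 5.2 gives $\mathrm{cost}_\theta(D')\le A-\nu|D'|/100$. By (5.2), each greedy step gains at least $\nu/100$ while the cost exceeds $A$. So $100K$ steps from $D_\nu$ bring the cost down to $A$.

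In both cases we have at most $150K$ depots, and the cost exceeds $C+\theta E_1$ by at most $20\theta E_1$. By comparison with $D^*$, each further greedy step multiplies any positive excess by at most $1-1/K$. After $\lceil K\ln(20/\varepsilon)\rceil$ steps the excess is at most $\varepsilon\theta E_1$. □

### 5.3 Meeting the budget

**Lemma 5.4.** *We can compute in polynomial time a plan of size $O(K\log(2/\varepsilon))$, with travel at most $C$ and error at most $(1+\varepsilon)E_2$.*

*Proof.* Apply Lemma 5.3 to $\theta_j=(1+\varepsilon)^j/(2E_2)$ for $j=0,1,\dots$, ending with the first $j$ for which $\theta_jE_2\ge C/\varepsilon$. Plan $j$ has travel $\Phi_j$ and error $G_j$, with

$$\Phi_j+\theta_jG_j\le C+\theta_jE_2.\tag{5.3}$$

Travel is an integer, so $\Phi_0\le C$. If the last plan has travel at most $C$, return it. Its error is at most $(1+\varepsilon)E_2$ by (5.3).

Otherwise $\Phi_j\le C<\Phi_{j+1}$ for some $j$. Choose $a\in[0,1]$ with $a\Phi_j+(1-a)\Phi_{j+1}=C$. Averaging (5.3) gives

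$$aG_j+(1-a)G_{j+1}\le(\theta_{j+1}/\theta_j)E_2=(1+\varepsilon)E_2.$$

Open the depots of both plans. Let each point mix its two choices fractionally, and minimize the error subject to travel at most $C$. The optimum is at most $(1+\varepsilon)E_2$. This linear program has one constraint besides the bounds on its variables, so an optimal vertex has at most one fractional point $i$. Give that point the depot $(t_i,i)$, where it has no error and no travel. □

**Theorem 5.1.** *Let $p\in\{1,2\}$, let $0<\varepsilon\le1$, and let $Z$ be a finite set containing the data points. A deterministic algorithm finds a solution with at most $C$ swaps, $O(k\varepsilon^{-4}\log(2/\varepsilon))$ segments, and error at most $(1+\varepsilon)\mathrm{OPT}_Z(k,C)$. Its running time is polynomial in $n$, $d$, $|Z|$ and $1/\varepsilon$.*

*Proof.* Try every $w\in\{0,\dots,n\}$. The largest error of a single point in an optimal solution is one of the $n|Z|$ numbers $e(t_i,\mu)$. The optimum lies between that number and $n$ times it. So, if the optimum is positive, polynomially many guesses include an $E$ with $\mathrm{OPT}_Z\le E\le(1+\varepsilon)\mathrm{OPT}_Z$.

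For each guess, compute $\beta$ and apply Lemmas 5.4 and 4.2. Discard runs that violate the bounds on swaps or segments, and return the best remaining solution. A correct guess gives error at most $(1+\varepsilon)^2(1+225\varepsilon)E$. To cover a zero optimum, also try an $E>0$ so small that this bound is below every positive $e(t_i,\mu)$. Finally, rescale $\varepsilon$. □

**Corollary 5.1.** *For every fixed $\varepsilon\in(0,1]$, the guarantees of Theorem 5.1 can be obtained with $\mathrm{OPT}(k,C)$ in place of $\mathrm{OPT}_Z(k,C)$, in time polynomial in $n$ and $d$.*

*Proof.* It suffices that $Z$ contain a $(1+\varepsilon)$-optimal representative for every subset of the data.

For $p=2$, the mean of $r$ independent uniform samples from a set has expected error $1+1/r$ times the minimum for that set [8]. Take the means of all multisets of $\lceil1/\varepsilon\rceil$ data points.

For $p=1$, Kumar, Sabharwal and Sen [10] turn a uniform sample of $(1/\varepsilon)^{O(1)}$ points of a set into a list of $2^{(1/\varepsilon)^{O(1)}}$ candidates, in time $2^{(1/\varepsilon)^{O(1)}}d$. With constant probability the list contains a $(1+\varepsilon)$-approximate Euclidean median of the set. Take the data points together with the lists for all possible samples. □

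### 5.4 Moves

Gionis and Terzi also consider *moves*, which relocate one point at unit cost. The analogous statement is simpler, because the cost of a move does not depend on its destination.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let $E^*$ be the least error with $k$ segments, $C$ moves and representatives in $Z$. In polynomial time we can reach error at most $(1+\varepsilon)E^*$ with at most $C$ moves and $O(k/\varepsilon)$ segments.*

*Proof.* Write $e(t_i,Y)=\min_{\mu\in Y}e(t_i,\mu)$. Theorem 5.1, with $n^2$ swaps and accuracy 1, gives a set $Y$ of $O(k)$ representatives with $S:=\sum_ie(t_i,Y)\le2E^*$. Keeping $S$ fixed, add a candidate to $Y$ whenever it lowers the sum by more than $\varepsilon S/(2k)$. This happens at most $2k/\varepsilon$ times.

None of the $k$ optimal representatives now gains more than $\varepsilon S/(2k)$. So serving the moved points of an optimal solution from $Y$ raises its error by at most $\varepsilon S/2\le\varepsilon E^*$. A dynamic program finds the best background with at most $k$ pieces together with at most $C$ points served from $Y$. Move these points to the end of the sequence, grouped by representative. □

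## 6 Conclusions

In the worst case, saving a fixed fraction of the swaps takes a logarithmic factor more segments. Yet a constant factor is enough to approximate the optimal error without exceeding the budget. The upper bound on the exchange rate and the algorithm both rest on one fact: up to a constant factor in segments, swaps can be replaced by travel with no loss.

Our constants are large, and we have not evaluated the algorithm experimentally. We leave open the best dependence on $\varepsilon$, and whether $(1+\varepsilon)k$ segments suffice in fixed dimension without exceeding the budget.
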